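# Supervised classification for Gaussian functional models with a continuous regression function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two equivalent Gaussian populations on a separable Banach space are to be discriminated from $n$ labelled observations. Their means, covariances and support are unknown. It is shown that continuity of the regression function, a hypothesis commonly used to obtain mere consistency, already yields a polynomial rate. Unless the Bayes rule is constant, an excess risk $O(n^{-1/3}\log n)$ is attainable with no assumption on the structure or the smoothness of the covariances.

If the small ball exponent is at most $1/\alpha$, the rate becomes $n^{-(4\alpha+1)/(4\alpha+3)}\log n$. A single classifier attains all these rates, and they are the exact minimax rates in every infinite-dimensional separable Banach space. The main tool is an entropy bound of Sudakov type for bilinear forms. For nondegenerate models on $C[0,1]$, the rate $n^{-1/3}\log n$ is also attained by a convex plug-in rule without smoothing parameters.

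## 1 Introduction

*The problem. Notation*

An observation $X$, with values in a separable real Banach space $(\mathcal F,\|\cdot\|)$, carries a hidden label $Y\in\{0,1\}$. The label is to be predicted with the help of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Let $p=\mathbb P\{Y=0\}\in(0,1)$, let $P_X$ be the law of $X$, and let $\mu_i$ be its law given $Y=i$. The error $L(g)=\mathbb P\{g(X)\ne Y\}$ of a rule $g$ takes its least value $L^*$ at $g^*=\mathbb I_{\{\eta>1/2\}}$, where $\eta(x)=\mathbb E(Y|X=x)$. The excess risk of a rule $g_n$ built from the sample is $\mathbb EL(g_n)-L^*$.

Throughout, $\mu_0$ and $\mu_1$ are equivalent Gaussian measures with means $m_0$ and $m_1$. Hence $\eta=\sigma(f)$, where
$$\sigma(t)=\frac1{1+e^{-t}},\qquad f=\log\frac{1-p}{p}+\log\frac{d\mu_1}{d\mu_0}.$$
We denote by $\xi$ a centered Gaussian vector such that $m_0+\xi$ has law $\mu_0$. Its Cameron–Martin space is $H$ and its support is $\mathcal F_0$, the closure of $H$ in $\mathcal F$. The norm of $L^2(\mu_i)$ is $\|\cdot\|_i$. For a bilinear form, $\|T\|=\sup\{|T(x,y)|:\|x\|,\|y\|\le1\}$.

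*Known results. Models with a prescribed covariance structure*

Baíllo, Cuevas and Cuesta-Albertos (2011) studied processes in $C[0,1]$ with triangular covariances $u(\min(s,t))v(\max(s,t))$. For these $f$ has a closed form, from which they drew two conclusions. The first is that $\eta$ is continuous, so the nearest neighbor rule is consistent by a theorem of Cérou and Guyader (2006); see Pestov (2025) for the precise form of that theorem. The second is that estimating the means, $u$, $v$ and their first two derivatives gives a plug-in rule with excess error $O_P(n^{-1/6})$, or $O_P(n^{-1/10})$ for a deterministic starting point.

Later rates also rest on a prescribed structure. Gadat, Gerchinovitz and Marteau (2020) treat Sobolev drifts in Brownian noise, and they also prove a logarithmic lower bound for nearest neighbors. Wang, Shang, Cao and Liu (2021) obtain minimax rates when both covariances are diagonal in one given basis. Meng and Reiß (2026) obtain fast rates for Ornstein–Uhlenbeck paths. In high finite dimension, Cai and Zhang (2021) show that some restriction is necessary, and they impose sparsity. For mutually singular populations, which are not considered here, see Delaigle and Hall (2012) and Berrendero, Cuevas and Torrecilla (2018).

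*Unstructured covariances. Three obstacles*

It is natural to ask whether the triangular formula is needed for a polynomial rate, or whether the continuity of $\eta$ is enough. Continuity makes $f$ a quadratic polynomial with bounded coefficients, but three difficulties remain.

(a) *There is no basis to truncate.* No eigenvalue decay is assumed, the two covariances need not commute, and the norm need not be Hilbertian.

(b) *Bounded quadratic forms overfit.* In a Euclidean space of dimension much larger than $n$, normalized Gaussian observations are nearly orthonormal. Forms of bounded norm then interpolate arbitrary labels.

(c) *The support is unknown.* The quadratic part of $f$ lives on $\mathcal F_0$, and bilinear forms do not in general extend from a subspace.

*Aims and organization*

We show that continuity is enough, and we determine the optimal rate. The result is Theorem 1, in Subsection 2.2. Obstacles (a) and (b) are removed in Subsection 2.3: when bilinear forms are compared on all *pairs* of sample points, their unit ball has an entropy bounded independently of the space and of the sample size. Obstacle (c) is removed in Subsection 2.4, where the classifier is defined. Section 3 gives a computable rule for spaces of continuous functions, and Section 4 contains examples. The more technical proofs, including that of the lower bound, are in the Appendix.

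Several ingredients have known antecedents. For linear forms, the entropy bound goes back to Sudakov's inequality and to Kuelbs and Li (1993). Random sections are used as in Pajor and Tomczak-Jaegermann (1986), and they are combined in a hyperbolic cross as in Smolyak (1963). Selection from an empirical cover comes from Buescher and Kumar (1996) and Lugosi and Nobel (1999), and the penalty comes from Barron (1991). The closest analogue of the exponent $1/3$ concerns bounded polynomials on the discrete cube with the uniform distribution; see Eskenazis and Ivanisvili (2022) for learning and Eskenazis, Ivanisvili and Streck (2023) for entropy. Those results use the Walsh basis of a known product measure, which has no counterpart here.

## 2 The optimal rate for Gaussian models with a continuous regression function

### 2.1 The form of the optimal rule

For $\alpha\ge0$, $B\ge1$ and $\gamma>0$ consider the following conditions.

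**(H1)** $\mathbb E\|X\|^2\le B$, and $|f(X)|\le B(1+\|X\|^2)$ almost surely.

**(H2)** $-\log\mathbb P\{\|\xi\|\le r\}\le Br^{-1/\alpha}$ for $0<r\le1$. For $\alpha=0$ this condition is void.

**(H3)** $L^*\le\min(p,1-p)-\gamma$.

Let $\mathcal G(\alpha,B)$ be the class of models satisfying (H1) and (H2), and let $\mathcal G(\alpha,B,\gamma)$ be the subclass satisfying also (H3). The last condition says that the Bayes rule is better than both constant rules.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\alpha$, $B$ and, where (H3) is assumed, $\gamma$. Constants never depend on $\mathcal F$. For a random variable, $V=O_*(a)$ means that $(\mathbb E|V|^q)^{1/q}\le C_qa$ for every $q<\infty$, with the same convention. Such bounds can be added and multiplied, by the inequalities of Minkowski and Hölder.

A *polynomial* always means a continuous polynomial of degree at most two on the support of the measure in question. Under a Gaussian measure $\nu$, a polynomial can be written as
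$$g=c+\sum_j\{\lambda_j(\zeta_j^2-1)+b_j\zeta_j\},\tag{1}$$
with independent standard normal coordinates $\zeta_j$. We use two standard facts, in which norms are those of $L^q(\nu)$ and $C$ is absolute.

**(G1)** $\|g\|_{L^4}\le3\|g\|_{L^2}$. For $g\neq0$, also $\nu\{|g|\le t\|g\|_{L^2}\}\le C\sqrt t$ (Carbery and Wright, 2001).

**(G2)** If $\|g\|_{L^2}\le1/4$, then $C^{-1}\le\int e^gd\nu\le C$ and the probability proportional to $e^g\nu$ is Gaussian. Under it the $\zeta_j$ are independent, with variances $s_j^2=(1-2\lambda_j)^{-1}\in[1/2,2]$ and means $b_js_j^2$.

**Proposition 1.** *The following are equivalent: (i) $\eta$ has a continuous version; (ii) $f$ is essentially bounded on some ball centered in the support of $\mu_0$; (iii) almost surely*
$$f(m_0+\xi)=c+\ell(\xi)+Q(\xi,\xi),\tag{2}$$
*with $\ell$ a bounded linear form and $Q$ a bounded symmetric bilinear form on $\mathcal F_0$; (iv) (H1) holds for some $B$.*

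*Under (H1) we have $\min(p,1-p)\gtrsim1$, $\mathbb E(\|X\|^2|Y=i)\lesssim1$ and $\|\ell\|+\|Q\|\lesssim1$. Moreover, $\|g\|_0\lesssim\|g\|_1\lesssim\|g\|_0$ for every polynomial $g$.*

PROOF: Since $0<\eta<1$ almost surely, (i) implies (ii). Clearly (iv) implies (ii). Statement (iii) implies (i) by Tietze's theorem and (iv) by Fernique's theorem.

Assume (ii). By the Feldman–Hájek theorem (Bogachev, 1998, Section 6.4), there is an orthonormal basis $(\phi_j)$ of $H$ such that $\xi=\sum\zeta_j\phi_j$ and
$$f(m_0+\xi)=c'+\sum_j\{\tau_j(\zeta_j^2-1)+b_j\zeta_j\},$$
with $(\tau_j),(b_j)\in\ell^2$. For $h=\sum h_j\phi_j\in H$ this gives
$$f(x+h)+f(x-h)-2f(x)=2\sum\tau_jh_j^2\qquad\mu_0\text{-a.e.}$$
Suppose that $|f|\le M$ a.e. on a ball of radius $2r$ as in (ii). The concentric ball of radius $r$ has positive measure, and translation by $h$ preserves null sets. Hence $|\sum\tau_jh_j^2|\le2M$ when $\|h\|\le r$. By polarization and density, this form extends to a form $Q$ on $\mathcal F_0$ with $\|Q\|\le4M/r^2$.

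The increment of $f(m_0+x)-Q(x,x)$ along $h$ is a.e. equal to $\sum b_jh_j$. By the same argument it extends to a bounded linear form $\ell$. Since the series for $\xi$ converges in norm, (2) follows.

Under (H1), $\mathbb E|f(X)|\lesssim1$, so
$$\min(p,1-p)\ge L^*=\mathbb E\,(1+e^{|f(X)|})^{-1}\gtrsim1 .$$
This gives the conditional moment bounds. The argument above, applied to a ball centered at $m_0$, bounds $\ell$ and $Q$.

Finally, the measure $\mu_0\wedge\mu_1$ has mass at least $L^*$. By (G1) and Chebyshev's inequality, the sets $\{|g|\le t\|g\|_0\}$ and $\{|g|>\|g\|_1/t\}$ have total $\mu_0\wedge\mu_1$-measure at most $C\sqrt t+t^2$. This is less than $L^*$ for some $t\gtrsim1$. Some point therefore lies outside both sets, and $t^2\|g\|_0\le\|g\|_1$. The reverse bound is symmetric. $\Box$

### 2.2 The minimax rates

Put
$$r_n=n^{-(4\alpha+1)/(4\alpha+3)}.$$

**Theorem 1.** *Let $\mathcal F$ be a separable Banach space.*

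**a)** *There is an estimator $\hat f_n$, not depending on $\alpha$, $B$ or $\gamma$, such that $\hat\eta_n=\sigma(\hat f_n)$ and $\hat g_n=\mathbb I_{\{\hat f_n>0\}}$ satisfy, for all $\alpha,B,\gamma$ and $n\ge4$,*
$$\sup_{\mathcal G(\alpha,B)}\mathbb E\int(\hat\eta_n-\eta)^2dP_X\lesssim r_n,\tag{3}$$
$$\sup_{\mathcal G(\alpha,B)}\{\mathbb EL(\hat g_n)-L^*\}\lesssim r_n^{1/2},\tag{4}$$
$$\sup_{\mathcal G(\alpha,B,\gamma)}\{\mathbb EL(\hat g_n)-L^*\}\lesssim r_n\log n.\tag{5}$$

**b)** *There are constants $B_0(\alpha)$, $n_0(\alpha)$ and $\gamma_0>0$ with the following property. If $\dim\mathcal F=\infty$, $B\ge B_0$, $\gamma\le\gamma_0$ and $n\ge n_0$, then (3), (4) and (5) hold with $\gtrsim$ in place of $\lesssim$ for every estimator and every classifier. For $\mathcal F=C[0,1]$ and $\alpha=1/2$, this remains true when $\mu_0$ is known to be Wiener measure.*

By Proposition 1, the case $\alpha=0$ covers every equivalent Gaussian pair with a continuous regression function. The excess risk of $\hat g_n$ is thus always $O(n^{-1/6})$ for such a pair, and it is $O(n^{-1/3}\log n)$ whenever $L^*<\min(p,1-p)$.

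### 2.3 An entropy bound for bilinear forms

This subsection uses only $\mathbb E\|\xi\|^2\lesssim1$ and (H2). Let $z_1,z_2,\dots$ be independent copies of $\xi$, and let $U_j$ be the span of $z_1,\dots,z_j$, with the norm of $\mathcal F$. For a linear form $u$ and a bilinear form $T$ put
$$|u|^2=\mathbb Eu(\xi)^2,\qquad|u|_j^2=\frac1j\sum_{i\le j}u(z_i)^2,$$
$$\rho(T)^2=\mathbb ET(\xi,\xi')^2,\qquad\rho_k(T)^2=\frac1{k^2}\sum_{i,j\le k}T(z_i,z_j)^2.$$
Here $\xi'$ is an independent copy of $\xi$, and the expectations are taken with $u$ and $T$ fixed. Thus $\rho_k$ is the normalized Frobenius norm of the matrix $(T(z_i,z_j))$. Define also
$$\theta=\frac{2\alpha}{2\alpha+1},\qquad\varepsilon_j=j^{-\alpha-1/2},\qquad N_t(x)=\sup\{u(x):u\in\mathcal F_0^*,\ \|u\|\le1,\ |u|\le t\}.$$
The facts needed about linear forms are collected in the next lemma, which is proved in the Appendix.

**Lemma 1.** **a)** *$N_t(\xi)=O_*(t^\theta)$ for $t>0$.*

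**b)** *There are random variables $\Delta_j=O_*(\varepsilon_j)$ such that*
$$\big||u|_j-|u|\big|\le\tfrac12|u|+\Delta_j\|u\|\quad\text{for all }u\in\mathcal F_0^*.\tag{6}$$

**c)** *$\operatorname{dist}(z_i,U_j)=O_*(j^{-\alpha})$, uniformly in $i$.*

Apply (6) to each argument of a bounded form $T$ on $\mathcal F_0$ in turn. By Minkowski's inequality,
$$\rho(T)\le4\rho_k(T)+\Theta\|T\|,\qquad\rho_k(T)\le4\rho(T)+\Theta\|T\|,\tag{7}$$
simultaneously for all $T$, where
$$\Theta=4\Delta_k\Big\{(\mathbb E\|\xi\|^2)^{1/2}+\Big(\frac1k\sum_{i\le k}\|z_i\|^2\Big)^{1/2}\Big\}=O_*(\varepsilon_k).$$

Fix $k$. Let $e_M$ be the infimum of the radii for which $2^M$ balls of $\rho_k$ cover the unit ball of symmetric bilinear forms on $U_k$. Define $e_M'$ in the same way for the unit ball of $U_k^*$ and the norm $|\cdot|_k$.

**Theorem 2.** *Uniformly in $k$, we have $e_M=O_*(M^{-\alpha-1/4})$ and $e'_M=O_*(M^{-\alpha-1/2})$.*

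PROOF: Let $c_l$ be the Gelfand width, that is, the infimum of $\sup\rho_k(T)/\|T\|$ over subspaces of symmetric forms of codimension less than $l$. Define $c_l'$ similarly. The inequality of Carl (1981), see also Pisier (1989, Th. 5.2), states that
$$M^\beta e_M\le C_\beta\max_{l\le M}l^\beta c_l\qquad\text{for every }\beta>0,$$
and likewise for $e'_M$. Take $\beta=\alpha+1$ and bound the maximum, up to a constant, by the sum over dyadic $l$. It then suffices to prove that $c_l=O_*(l^{-\alpha-1/4})$ and $c_l'=O_*(l^{-\alpha-1/2})$.

Any $u\in U_k^*$ extends to $\mathcal F_0$ with the same norm. For $j<k$, two applications of (6) give
$$|u|_k\le3|u|_j+\delta_j\|u\|,\qquad\delta_j=3\Delta_j+\Delta_k=O_*(\varepsilon_j).\tag{8}$$
For $j\ge k$ we put $\delta_j=0$ and read $U_j$ as $U_k$. In both cases $|u|_k\le\delta_j\|u\|$ if $u$ vanishes on $U_j$. Hence $c'_{j+1}\le\delta_j$. Since $c_1'=O_*(1)$, this settles the linear case.

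For bilinear forms let $d=2^A<k$. Put $\kappa=(1+\theta)/2$ and $b_a=\lceil d\,2^{\kappa(A-a)}\rceil$, so that $b_A=d$. Consider the symmetric forms satisfying
$$T=0\ \text{ on }\ U_{2^a}\times U_{b_a},\qquad a=0,\dots,A.\tag{9}$$
Since $\kappa<1$, these are at most $\sum_a2^ab_a\lesssim d^2$ linear conditions.

Let $T$ satisfy (9), with $\|T\|\le1$, and let $x\in U_k$. Choose a nearest point $x_a$ to $x$ in $U_{2^a}$, and set $x_{-1}=0$. The linear form $T(x_a-x_{a-1},\cdot)$ vanishes on $U_{b_a}$, so
$$|T(x_a-x_{a-1},\cdot)|_k\le2\delta_{b_a}\|x-x_{a-1}\|.$$
Since $T(x_A,\cdot)$ vanishes on $U_d$, inequality (8) gives
$$|T(x-x_A,\cdot)|_k\le3|T(x,\cdot)|_d+\delta_d\|x-x_A\|.$$
Adding these bounds,
$$|T(x,\cdot)|_k\le3|T(x,\cdot)|_d+R(x),\qquad R(x)=3\sum_{a=0}^A\delta_{b_a}\|x-x_{a-1}\|.\tag{10}$$

We use (10) twice. For $x=z_j$ with $j\le d$, the first term on its right side vanishes. By the symmetry of $T$,
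$$\frac1k\sum_{i\le k}|T(z_i,\cdot)|_d^2=\frac1d\sum_{j\le d}|T(z_j,\cdot)|_k^2\le\frac1d\sum_{j\le d}R(z_j)^2 .$$
Now take the quadratic mean of (10) over $x=z_1,\dots,z_k$:
$$\rho_k(T)\le3\Big(\frac1d\sum_{j\le d}R(z_j)^2\Big)^{1/2}+\Big(\frac1k\sum_{i\le k}R(z_i)^2\Big)^{1/2}.$$
The right side does not depend on $T$. By Lemma 1 c), uniformly in $i$,
$$R(z_i)=O_*\Big(\sum_{a=0}^Ab_a^{-\alpha-1/2}\,2^{-a\alpha}\Big)=O_*(d^{-2\alpha-1/2}),$$
because $\kappa(\alpha+1/2)>\alpha$. Thus $c_l=O_*(d^{-2\alpha-1/2})$ for $l\ge Cd^2$. For $d\ge k$ the same holds trivially, since then $c_l=0$ for $l>d^2$. Together with $c_1=O_*(1)$, this proves the claim. $\Box$

A finite family of forms that is $\varepsilon$-separated for $\rho$ is $\varepsilon/2$-separated for $\rho_k$ with probability tending to one as $k\to\infty$. The case $\alpha=0$ therefore yields a bilinear version of Sudakov's inequality. For every centered Gaussian vector in every separable Banach space, the unit ball of symmetric bilinear forms is covered by
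$$\exp\{C(\mathbb E\|\xi\|^2/\varepsilon)^4\}$$
balls of $\rho$-radius $\varepsilon$, where $C$ is absolute.

### 2.4 An adaptive plug-in rule

*Two auxiliary results*

Although $Q$ may have no extension to $\mathcal F$, it has approximate extensions of controlled norm.

**Lemma 2.** *For a model in $\mathcal G(\alpha,B)$ and every $k\ge1$, there is a bounded symmetric bilinear form $Q'$ on $\mathcal F$ such that*
$$\rho(Q-Q')+\varepsilon_k\|Q'\|\lesssim r_k^{1/2}.$$

The next result reduces classification to the construction of a short list of candidates. A related comparison of the excess risk with the $L^2$ error of the log-likelihood ratio appears in Girard (2008).

**Proposition 2.** *Assume (H1). Take a fixed countable family of polynomials $h$, with weights $w(h)$ such that $\sum_he^{-w(h)}\le1$. Given $N\ge2$ observations, let $\hat f$ minimize*
$$\sum_{i=1}^N\{Y_i-\sigma(h(X_i))\}^2+8w(h).\tag{11}$$
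*Put $a=N^{-1}+\inf_h\{\|h-f\|_0^2+w(h)/N\}$. Then $\mathbb E\int(\sigma(\hat f)-\eta)^2dP_X\lesssim a$. The excess risk of $\mathbb I_{\{\hat f>0\}}$ is $\lesssim\sqrt a$, and under (H3) it is $\lesssim a\log N$.*

Both results are proved in the Appendix.

*Definition of the rule*

Suppose that $2k$ or $2k+1$ of the first $\lfloor n/2\rfloor$ observations have label 0. If $k=0$, put $\hat f_n=0$. Otherwise arrange the first $2k$ of them in pairs. Let $z_1,\dots,z_k$ be the differences within pairs, divided by $\sqrt2$, and let $\bar X$ be the mean of the $2k$ observations. Given the labels, the $z_i$ are independent copies of $\xi$ and are independent of $\bar X$.

1. For each $M\ge1$, choose a set $\mathcal A_M$ of $2^M$ matrices that covers the unit ball of symmetric forms on $U_k$ within $\rho_k$-distance $e_M+1/n$. Choose also a set $\mathcal L_M$ of $2^M$ elements of the unit ball of $\mathcal F^*$ that covers the unit ball of $U_k^*$ within $|\cdot|_k$-distance $2e_M'+1/n$.

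2. For $A\in\mathcal A_M$ and integers $i,j\ge1$, let $T_{A,i,j}$ minimize, up to $1/n$,
$$\rho_k(T-2^iA)+2^{-j}\|T\|\tag{12}$$
over the bounded symmetric forms $T$ on $\mathcal F$.

3. For $u\in\mathcal L_M$ and $c\in n^{-1}\mathbb Z$, form the candidate
$$h(x)=c+2^iu(x-\bar X)+T_{A,i,j}(x-\bar X,x-\bar X),$$
with weight $w=3M+i+j+2\log(2+n|c|)$. These weights satisfy $\sum e^{-w}\le1$. Let $\hat f_n$ minimize (11) on the remaining observations.

The choices in steps 1 and 2 depend only on the $z_i$. They can be made measurably from fixed countable sets, because balls of linear and bilinear forms on $\mathcal F$ are compact and metrizable for pointwise convergence.

PROOF OF THEOREM 1 a): Since $p\gtrsim1$, we have $k\gtrsim n$ outside an event of exponentially small probability. The three losses are at most one, so this event can be discarded. Condition on the labels of the first half and write $\omega=r_n^{1/2}$.

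Take $M=\lceil nr_n\rceil$, so that $M^{-\alpha-1/4}\le\omega$. Take $i\lesssim1$ with $2^i\ge\|\ell\|+\|Q\|$, and $j\lesssim\log n$ with $2^{-j}$ of order $\varepsilon_k$. By Theorem 2 there are $A\in\mathcal A_M$ and $u\in\mathcal L_M$, depending only on the $z_i$, such that
$$\rho_k(Q-2^iA)+|\ell-2^iu|_k=O_*(\omega).$$
Put $\hat\ell=2^iu$ and $\hat Q=T_{A,i,j}$. Since $\varepsilon_k\lesssim\omega$, inequality (6) gives $|\hat\ell-\ell|=O_*(\omega)$.

Let $Q'$ be the form of Lemma 2. By (7), $\rho_k(Q'-Q)=O_*(\omega)$, so the criterion (12) is $O_*(\omega)$ at $Q'$. It follows that
$$\rho_k(\hat Q-Q)+\varepsilon_k\|\hat Q\|=O_*(\omega).$$
A second use of (7) yields $\rho(\hat Q-Q)=O_*(\omega)$.

Let $h_0$ be the corresponding candidate with $c=0$, and let $y=\bar X-m_0$. By (2), the variance of $h_0-f$ under $\mu_0$ is
$$|\hat\ell-\ell-2\hat Q(y,\cdot)|^2+2\rho(\hat Q-Q)^2.$$
Given the $z_i$, the expectation of $|\hat Q(y,\cdot)|^2$ is $\rho(\hat Q)^2/(2k)$. Hence the expected variance is $\lesssim r_n$.

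Choose $c$ within $1/n$ of $\int(f-h_0)\,d\mu_0$. This integral is $O_*(\omega/\varepsilon_k)$, so $\mathbb E\log(2+n|c|)\lesssim\log n$. The resulting candidate $h$ satisfies
$$\mathbb E\{\|h-f\|_0^2+w(h)/n\}\lesssim r_n .$$
Now apply Proposition 2 conditionally on the first half of the sample, and take expectations. $\Box$

## 3 A convex plug-in rule for continuous trajectories

The rule of Section 2 searches through exponentially many candidates. A simpler procedure is available when $\mathcal F=C(K)$ for a compact metric space $K$. This includes curves, images and finite grids.

Assume (H1), and assume that $Q$ has a symmetric extension to $C(K)$ of norm at most $B$. Up to the value of $B$, the latter is automatic when $\mu_0$ has full support. It also holds for the triangular models, whose formula is defined on all of $C[0,1]$. We can then write
$$f(x)=c+\ell_1(x-m_1)+Q(x-m_1,x-m_1),\qquad\|\ell_1\|\lesssim1.$$

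Let $\Gamma_i$ be the covariance function of $\mu_i$. Gaussian integration by parts under $\mu_0$, in the direction $h=\Gamma_0(s,\cdot)$, gives for every continuous affine $G$
$$\int\{x(s)-m_0(s)-Df(x)h\}\,G(x)\,d\mu_1=\int DG(x)h\,d\mu_1 .$$
The choices $G=1$ and $G(x)=x(t)-m_1(t)$ yield
$$m_1(s)-m_0(s)=\ell_1(\Gamma_0(s,\cdot)),\qquad\Gamma_1(s,t)-\Gamma_0(s,t)=2Q(\Gamma_0(s,\cdot),\Gamma_1(t,\cdot)).\tag{13}$$
In finite dimension these are the estimating equations of Cai and Liu (2011), Zhao, Cai and Li (2014) and Cai and Zhang (2021). Those authors assume sparsity and minimize the sum of the absolute values of the coefficients. We penalize instead the norm of the bilinear form.

Let $\hat m_i$ and $\hat\Gamma_i$ be the sample means and covariances of the first half of the data, set to zero if the class is empty. Let $\hat\ell$ and the symmetric form $\hat Q$ minimize, up to an additive error of one,
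$$\|u\|+\sqrt n\,\sup_s\big|\hat m_1(s)-\hat m_0(s)-u(\hat\Gamma_0(s,\cdot))\big|,$$
$$\|T\|+\sqrt n\,\sup_{s,t}\big|\hat\Gamma_1(s,t)-\hat\Gamma_0(s,t)-2T(\hat\Gamma_0(s,\cdot),\hat\Gamma_1(t,\cdot))\big|.$$
Put $\tilde f_n(x)=c+\hat\ell(x-\hat m_1)+\hat Q(x-\hat m_1,x-\hat m_1)$. The constant $c\in n^{-1}\mathbb Z$ is selected by (11) on the second half, with weight $1+2\log(2+n|c|)$.

Both minimization problems are convex. For finite $K$, the norm $\|T\|$ can be replaced by its semidefinite relaxation, which is equivalent to it up to an absolute factor (Alon and Naor, 2006). The proof below is unaffected, and $\hat Q$ is then given by a semidefinite program.

**Theorem 3.** *Under the assumptions of this section, $\tilde f_n$ satisfies the bounds (3), (4) and (5) with $r_n=n^{-1/3}$. The constants do not depend on $K$.*

The proof rests on the following stability property of (13). Here $K_G$ is Grothendieck's constant.

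**Lemma 3.** *Let $\xi_0,\xi_1$ be independent centered Gaussian elements of $C(K)$, with covariances satisfying $\Gamma_i(t,t)\le v$. For every bounded bilinear form $D$,*
$$\mathbb ED(\xi_0,\xi_1)^2\le\Big(K_G^2\,v\,\|D\|^2\sup_{s,t}|D(\Gamma_0(s,\cdot),\Gamma_1(t,\cdot))|\Big)^{2/3}.$$

PROOF: By Grothendieck's theorem (Pisier, 2012, Section 2), there are probability measures $\nu_0,\nu_1$ on $K$ such that $D$ extends to $L^2(\nu_0)\times L^2(\nu_1)$ with norm at most $K_G\|D\|$. Let $(\lambda_i)$ and $(\lambda_j')$ be the eigenvalues of the two covariance operators on these spaces. Each sequence has sum at most $v$. Let $(D_{ij})$ be the matrix of $D$ in the eigenbases.

Every row and column of this matrix has Euclidean norm at most $K_G\|D\|$. Hence
$$\sum_{i,j}(\lambda_i\lambda_j')^{1/2}D_{ij}^2\le\frac12\sum_{i,j}(\lambda_i+\lambda_j')D_{ij}^2\le K_G^2v\|D\|^2 .$$
On the other hand, $\sum(\lambda_i\lambda_j')^2D_{ij}^2$ is the squared norm in $L^2(\nu_0\otimes\nu_1)$ of the function $D(\Gamma_0(s,\cdot),\Gamma_1(t,\cdot))$. Since $\mathbb ED(\xi_0,\xi_1)^2=\sum\lambda_i\lambda_j'D_{ij}^2$, Hölder's inequality with exponents $3/2$ and $3$ finishes the proof. $\Box$

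PROOF OF THEOREM 3: As before, we may condition on class sizes $\gtrsim n$. Then $\hat m_i-m_i$ and $\hat\Gamma_i-\Gamma_i$ are $O_*(n^{-1/2})$ in the supremum norm. For the covariances this follows from (14) below, applied to the dual unit ball, and polarization.

By (13), both criteria are $O_*(1)$ at the true values. So $\|\hat\ell\|+\|\hat Q\|=O_*(1)$, and the residuals of $\hat\ell$ and $\hat Q$ are $O_*(n^{-1/2})$. Put $u=\hat\ell-\ell_1$ and $D=\hat Q-Q$. Replacing the sample moments by the true ones,
$$\sup_s|u(\Gamma_0(s,\cdot))|+\sup_{s,t}|D(\Gamma_0(s,\cdot),\Gamma_1(t,\cdot))|=O_*(n^{-1/2}).$$
It follows that $|u|^2\le\|u\|\sup_s|u(\Gamma_0(s,\cdot))|=O_*(n^{-1/2})$. Let $\xi_0,\xi_1$ be centered versions of $\mu_0,\mu_1$. By Lemma 3, the second moment of $D(\xi_0,\xi_1)$, for fixed data, is $O_*(n^{-1/3})$.

By Proposition 1, the variances of a linear form under $\mu_0$ and $\mu_1$ are comparable. Both bounds therefore persist when $\xi_0$ is replaced by an independent copy of $\xi_1$. Centering at $\hat m_1$ instead of $m_1$ adds a linear form of norm $O_*(n^{-1/2})$. Thus the $\mu_1$-variance of $\tilde f_n-f$ is $O_*(n^{-1/3})$, and the best intercept is $O_*(1)$. Propositions 1 and 2 give the result. $\Box$

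## 4 Examples and final remarks

*Triangular covariances.* In the models of Baíllo, Cuevas and Cuesta-Albertos (2011), $\eta$ is continuous and $\xi$ has the law of $v(t)W(u(t)/v(t))$, where $W$ is a Brownian motion. Hence (H2) holds with $\alpha=1/2$. The rule $\hat g_n$ has excess risk $O(n^{-3/10})$, and $O(n^{-3/5}\log n)$ when the Bayes rule is not constant. This holds for both random and deterministic starting points, although the rule makes no use of the triangular structure. No optimality is claimed within that narrower family.

*Fractional Brownian motion.* With the supremum norm, (H2) holds with $\alpha$ equal to the Hurst index (Li and Shao, 2001). So (5) applies against every equivalent Gaussian alternative with a continuous likelihood ratio and a nonconstant Bayes rule.

*Limitations.* The constants grow quickly with $B$, so the results do not describe the regime $L^*\to0$. For the convex rule only the rate with $\alpha=0$ has been proved. It is left open whether the faster rates can be attained in polynomial time.

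## 5 Appendix

### A.1 Proofs of the auxiliary results in Section 2

PROOF OF LEMMA 1: **a)** Since $N_t\le\|\cdot\|$, only the case $\alpha>0$, $t\le1$ needs proof. The seminorm $N_t$ is $t$-Lipschitz along $H$, and $\mathbb P\{N_t(\xi)\le r\}\ge\exp(-Br^{-1/\alpha})$. Gaussian concentration therefore gives
$$\mathbb EN_t(\xi)\le r+t\sqrt{2Br^{-1/\alpha}} .$$
For $r=t^\theta$ the right side is $\lesssim t^\theta$. Concentration also gives the higher moments, since $t\le t^\theta$.

**b)** We use the matrix deviation inequality (Liaw, Mehrabian, Plan and Vershynin, 2017). For a bounded symmetric set $\mathcal T\subset\mathcal F_0^*$ and $y>0$, with probability at least $1-2e^{-y^2}$,
$$\sup_{u\in\mathcal T}\big||u|_j-|u|\big|\le\frac C{\sqrt j}\Big(\mathbb E\sup_{u\in\mathcal T}u(\xi)+y\sup_{u\in\mathcal T}|u|\Big).\tag{14}$$
It is stated there in finite dimension, and extends to our setting through finite subsets of $\mathcal T$.

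Take $\mathcal T=\{\|u\|\le1,\ |u|\le t\}$, with $t=C_1\varepsilon_j$ and $y=\sqrt j/(4C)$. Note that $t^\theta/\sqrt j=C_1^{\theta-1}t$. By a), the right side of (14) is at most $t/2$ if $C_1$ is large. By homogeneity, the least admissible $\Delta_j\ge0$ in (6) is at most $t/2$, except with probability $2e^{-cj}$. Applying (14) to the whole unit ball shows that $\Delta_j=O_*(1)$. The Cauchy–Schwarz inequality then disposes of the exceptional event.

**c)** If $\|u\|\le1$ and $u$ vanishes on $U_j$, then (6) gives $|u|\le2\Delta_j$. By the Hahn–Banach theorem, for $x\in\mathcal F_0$,
$$\operatorname{dist}(x,U_j)\le N_{2\Delta_j}(x)\le(1+2\Delta_j/\varepsilon_j)N_{\varepsilon_j}(x).$$
Now use a), b) and $\varepsilon_j^\theta=j^{-\alpha}$. $\Box$

PROOF OF LEMMA 2: Recall that $Q$ is diagonal in the basis $(\phi_j)$, with entries $\tau_j$. Let $(\epsilon_j)$ be independent random signs. By the contraction principle, for every continuous seminorm $N$ and finitely supported $(a_j)$,
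$$\mathbb EN\Big(\sum a_j\epsilon_j\phi_j\Big)^2\le\frac\pi2\max_ja_j^2\ \mathbb EN(\xi)^2.\tag{15}$$

We first count eigenvalues. Suppose that $I=\{j:t<|\tau_j|\le2t\}$ has $d\ge1$ elements. Put
$$W=\sum_{j\in I}\epsilon_j\phi_j,\qquad W'=\sum_{j\in I}\operatorname{sign}(\tau_j)\epsilon_j\phi_j,\qquad u=Q(W,\cdot).$$
Then $\|u\|\lesssim\|W\|$ and $|u|\le2t\sqrt d$, so
$$td\le u(W')\lesssim(1+\|W\|)\,N_{2t\sqrt d}(W').$$
Take expectations and use (15) and Lemma 1 a). This gives $td\lesssim(t\sqrt d)^\theta$, that is, $d\lesssim t^{-1/(\alpha+1)}$. Summing over dyadic levels, for every $\tau>0$,
$$\sum_{|\tau_j|\le\tau}\tau_j^2\lesssim\tau^{(2\alpha+1)/(\alpha+1)}.\tag{16}$$

Now let $J=\{j:|\tau_j|>\tau\}$, a finite set, and put
$$V=\sum_{j\in J}|\tau_j|^{-1/2}\epsilon_j\phi_j,\qquad V'=\sum_{j\in J}\operatorname{sign}(\tau_j)|\tau_j|^{-1/2}\epsilon_j\phi_j .$$
The form $(x,y)\mapsto\mathbb E\,Q(V,x)Q(V',y)$ on $\mathcal F_0$ is diagonal, with entries $\tau_j\mathbb I_{\{j\in J\}}$. It is a finite average of products of linear forms. Extend each of these linear forms to $\mathcal F$ with the same norm, and symmetrize. By (15), the resulting form satisfies
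$$\|Q'\|\le\|Q\|^2\,\mathbb E\|V\|\|V'\|\lesssim1/\tau .$$
Also, $\rho(Q-Q')^2$ is the left side of (16). With $\tau=k^{-(2\alpha+1)(\alpha+1)/(4\alpha+3)}$ we get
$$\rho(Q-Q')^2+\varepsilon_k^2\|Q'\|^2\lesssim k^{-(2\alpha+1)^2/(4\alpha+3)}\le r_k.\qquad\Box$$

The next lemma is needed for Proposition 2. Let $\psi(t)=t\log(2+1/t)$. This function is increasing, and $\psi(at)\le a\psi(t)$ for $a\ge1$.

**Lemma 4.** *Let $\nu$ be Gaussian and let $f,g$ be polynomials. Suppose that $\nu\{f\ge\gamma\}\ge\gamma$, $\nu\{f\le-\gamma\}\ge\gamma$ and $\|g\|_{L^2(\nu)}\le\delta$. Then*
$$\int|f|\,\mathbb I_{\{|f|\le|g|\}}\,d\nu\le C_\gamma\,\delta\,\psi(\delta).$$

PROOF: We first show that
$$\nu\{|f|\le t\}\le C_\gamma\psi(t).\tag{17}$$
We may assume $t\le\gamma/8$. Write $f$ as in (1), and let $v_j=2\lambda_j^2+b_j^2$ be the variance of the $j$-th term. Order the terms so that $v_1$ is the largest, and put $\tau^2=\sum_{j\ge2}v_j$. Then $\sum_{i<j}v_iv_j\ge\tau^4/2$.

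The characteristic function of the $j$-th term has modulus
$$(1+4y^2\lambda_j^2)^{-1/4}\exp\Big\{-\frac{y^2b_j^2}{2(1+4y^2\lambda_j^2)}\Big\}\le(1+2y^2v_j)^{-1/4}.$$
So the characteristic function $\varphi$ of $f$ satisfies $|\varphi(y)|\le(1+4y^4\sum_{i<j}v_iv_j)^{-1/4}$. For $\tau>0$, Esseen's inequality gives
$$\nu\{|f|\le t\}\le Ct\int_0^{1/t}|\varphi(y)|\,dy\le C'\psi(t/\tau).\tag{18}$$
This proves (17) when $\tau^2\ge\gamma^3/8$.

Suppose that $\tau^2<\gamma^3/8$. Write $f=q(\zeta_1)+R$, where $R$ is the sum of the terms with $j\ge2$. By Chebyshev's inequality, each event $\{\pm q(\zeta_1)\ge\gamma/2\}$ has probability at least $\gamma/2$. Hence $q$ takes values of both kinds on an interval $[-b,b]$ depending only on $\gamma$.

For $|y|\le\gamma/4$, the equation $q=y$ therefore has a root in $[-b,b]$. Since $q$ is convex or concave, $|q'|\ge\gamma/(8b)$ at this root, and $|q'|$ has the same value at any other root. So $q(\zeta_1)$ has density at most $C_\gamma$ on $[-\gamma/4,\gamma/4]$. By independence,
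$$\nu\{|f|\le t,\ |R|\le\gamma/8\}\le C_\gamma t .$$

If $\tau=0$ this proves (17). Otherwise tilt $\nu$ by $e^{\pm R/(4\tau)}$. By (G2) the terms remain independent, and for $j\ge2$ their variances become $2\lambda_j^2s_j^4+b_j^2s_j^6\ge v_j/8$, where $s_j^2\in[1/2,2]$. Thus the bound (18) holds for the tilted measures, with another constant. It follows that
$$\nu\{|f|\le t,\ |R|>\gamma/8\}\le Ce^{-\gamma/(32\tau)}\psi(t/\tau)\le C_\gamma\psi(t),$$
and (17) is proved.

Now let $\nu_\pm$ be the Gaussian probabilities proportional to $e^{\pm g/(4\delta)}\nu$. By (G2) and the Cauchy–Schwarz inequality, $\nu_\pm(A)\ge c\,\nu(A)^2$ for every Borel set $A$. So (17) applies to $\nu_\pm$, with $c\gamma^2$ in place of $\gamma$, and
$$\int e^{|g|/(4\delta)}\,\mathbb I_{\{|f|\le t\}}\,d\nu\le C_\gamma\psi(t).$$
The set $\{j\delta\le|g|<(j+1)\delta\}$ therefore contributes at most $C_\gamma(j+1)^2e^{-j/4}\delta\psi(\delta)$ to the integral in the statement. Sum over $j\ge0$. $\Box$

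PROOF OF PROPOSITION 2: The first step is the argument of Barron (1991). Put $d_h^2=\int(\sigma(h)-\eta)^2dP_X$ and
$$Z_h=\{Y-\sigma(h(X))\}^2-\{Y-\eta(X)\}^2 .$$
Then $|Z_h|\le1$, $\mathbb EZ_h=d_h^2$ and $\mathbb EZ_h^2\le4d_h^2$. Hence $\mathbb Ee^{-Z_h/8}\le e^{-d_h^2/16}$. If $S_h$ is the sum of $Z_h$ over the sample, this gives
$$\mathbb E\sum_h\exp\{Nd_h^2/16-S_h/8-w(h)\}\le1 .$$
Keep only the term $h=\hat f$, and use Jensen's inequality and the minimizing property of $\hat f$. For every $h$ we obtain
$$\mathbb Ed_{\hat f}^2\le2d_h^2+16w(h)/N .$$
Since $d_h\lesssim\|h-f\|_0$ by Proposition 1, we have $\mathbb Ed^2_{\hat f}\lesssim a$. The excess error is at most $2d_{\hat f}$, which gives the bound $\sqrt a$.

Let $\delta=\|\hat f-f\|_0$. By (G1) and the Paley–Zygmund inequality, $|\hat f-f|\ge\delta/2$ on a set of $\mu_0$-measure $\gtrsim1$. By (H1), $|f|\lesssim1$ on at least half of that set. Since $P_X\ge p\mu_0$, it follows that $\min(\delta,1)\lesssim d_{\hat f}$.

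Condition (H3) says that the positive and negative parts of $2\eta-1=\tanh(f/2)$ both have $P_X$-integral at least $\gamma$. Hence $P_X\{\pm f\ge\gamma\}\ge\gamma/2$. Outside a set of $P_X$-measure $\gamma/4$ we have $|f|\lesssim1$, and there $d\mu_i/dP_X\gtrsim1$. So Lemma 4 applies to both $\mu_0$ and $\mu_1$, with a smaller $\gamma$. For $\delta\le1$ it gives
$$L(\mathbb I_{\{\hat f>0\}})-L^*\le\int|f|\,\mathbb I_{\{|f|\le|\hat f-f|\}}\,dP_X\lesssim\delta\psi(\delta).$$
For any $\delta$, the excess error is therefore $\lesssim\{\min(\delta,1)^2+N^{-2}\}\log N$. Take expectations. $\Box$

### A.2 Proof of the lower bounds

PROOF OF THEOREM 1 b): Let $d=\lceil n^{1/(4\alpha+3)}\rceil$.

*The reference measure.* We need a centered $\mu_0$ satisfying (H2) and $\mathbb E\|\xi\|^2\le C$, together with linear forms $\zeta_1,\dots,\zeta_{2d+2}$ on its support. These must be independent standard normal under $\mu_0$ and satisfy
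$$\zeta_1(x)^2+\zeta_2(x)^2\le C\|x\|^2,\qquad\sum_{j\le2d+2}\zeta_j(x)^2\le Cd^{2\alpha+1}\|x\|^2.\tag{19}$$
For Wiener measure and $\alpha=1/2$, the normalized Karhunen–Loève coordinates have these properties.

In a general infinite-dimensional space, Dvoretzky's theorem (Pisier, 1989, Ch. 4) provides vectors $x_1,\dots,x_{2d+2}$ such that $\|\sum a_jx_j\|$ lies between $\frac12(\sum a_j^2)^{1/2}$ and $(\sum a_j^2)^{1/2}$. Take
$$\xi=\zeta_1x_1+\zeta_2x_2+d^{-\alpha-1/2}\sum_{j\ge3}\zeta_jx_j .$$
Then (19) holds and $\mathbb E\|\xi\|^2\le4$.

To check (H2), put $y=rd^\alpha$. We have $\|\xi\|\le r$ whenever $\max(|\zeta_1|,|\zeta_2|)\le r/2$ and $\sum_{j\ge3}\zeta_j^2\le dy^2/2$. The first event has probability at least $(r/10)^2$. The second has probability at least $1/2$ if $y\ge3$, and at least $(y/10)^{2d}$ if $y<3$. In the latter case $2d\log(10/y)\le C_\alpha dy^{-1/\alpha}=C_\alpha r^{-1/\alpha}$. This proves (H2).

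*The alternatives.* At least half of the $d\times d$ sign matrices have operator norm at most $C\sqrt d$. By Hoeffding's inequality, a Hamming ball of radius $d^2/4$ contains a proportion at most $e^{-d^2/8}$ of all sign matrices. So there is a family $\mathcal S$ of at least $\frac12e^{d^2/8}$ such matrices, any two of which differ in at least $d^2/4$ entries.

Let $V=(\zeta_3,\dots,\zeta_{d+2})$ and $V'=(\zeta_{d+3},\dots,\zeta_{2d+2})$. Fix $a\in\{0,1/16\}$ and a small absolute constant $\kappa>0$. For $S\in\mathcal S$ put
$$h_S=\kappa n^{-1/2}\,V^\top SV',\qquad f_S=a\zeta_1\zeta_2+h_S,\qquad\delta=\|h_S\|_0=\kappa d/\sqrt n .$$
Then $\delta^2$ is of order $r_n$. Let $P_S$ be the law of $(X,Y)$ proportional to $e^{yf_S(x)}\mu_0(dx)$, $y\in\{0,1\}$. Its log-odds function is $f_S$.

For large $n$ we have $\|2f_S\|_0\le1/4$. By (G2) and the Cauchy–Schwarz inequality, $\mu_1$ is Gaussian, $p\ge c$ and $\mathbb E\|X\|^2\le C$. By (19),
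$$|f_S(x)|\le C(1+n^{-1/2}d^{2\alpha+3/2})\|x\|^2\le C_\alpha\|x\|^2 .$$
Hence $P_S\in\mathcal G(\alpha,B_0)$. If $a=1/16$, then $f_S$ is within $\delta$ of $\zeta_1\zeta_2/16$ in $L^2(\mu_0)$. So (H3) holds with an absolute $\gamma_0$ for large $n$.

The laws $P_{tS}$, $0\le t\le1$, form an exponential family with statistic $Yh_S(X)$. Write $P_O$ for the law at $t=0$. By (G1) and (G2),
$$\mathrm{KL}(P_S,P_O)=\int_0^1t\,\mathrm{Var}_{tS}(Yh_S)\,dt\le C\delta^2 .$$
For $n$ observations the divergence is at most $C\kappa^2d^2$. If $\kappa$ is small, Fano's inequality (Tsybakov, 2009, Ch. 2) shows that every estimator of $S$ errs with probability at least $1/2$ for some $S\in\mathcal S$.

*Separation of the optimal rules.* Let $S\ne S'$. Given $V'$, the vector $(h_S,h_{S'})/\delta$ is centered normal. Its conditional variances and covariance are quadratic forms in $V'$, with means $1$, $1$ and at most $1/2$. By the bound on the operator norms, each of these three forms has variance $O(1/d)$. So, for large $n$ and with probability at least $1/2$, the conditional variances lie in $[1/2,2]$ and the correlation is at most $2/3$. Consequently
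$$\mu_0\{h_S\ge\delta,\ h_{S'}\le-\delta\}\ge c .$$

This event is independent of $\{|a\zeta_1\zeta_2|\le\delta/2\}$. On the intersection of the two, $f_S\ge\delta/2$ and $f_{S'}\le-\delta/2$. Since $P_X\ge p\mu_0$ in both models, the excess errors of any fixed rule under $P_S$ and $P_{S'}$ add up to at least
$$c\,\delta\ \mathbb P\{|a\zeta_1\zeta_2|\le\delta/2\}.\tag{20}$$
A rule whose excess error is less than half of (20) therefore identifies $S$. By the bound from Fano's inequality, the minimax excess risk is at least a quarter of (20).

For $a=0$, (20) has order $r_n^{1/2}$, which matches (4). In this case the same event shows that the two regression functions are at $L^2(\mu_0)$-distance $\gtrsim\delta$, which gives the lower bound matching (3). For $a=1/16$ we have $\mathbb P\{|\zeta_1\zeta_2|\le8\delta\}\gtrsim\delta\log(1/\delta)$. Then (20) is $\gtrsim r_n\log n$, which matches (5). $\Box$
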